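# Min Max Generalization for Long-horizon Batch Mode Reinforcement Learning: The Price of Determinism

Claude

*Autonomous unpublished manuscript*

**Abstract.** The min max approach to batch mode reinforcement learning selects one sequence of actions and guarantees its return against every Lipschitz system that agrees with the sample. We ask how much guaranteed return is lost by not drawing the sequence at random. With $m$ actions, $T$ stages and $L$-Lipschitz dynamics, we prove that the worst-case loss is bounded if and only if $L<1/m$, is of order exactly $T^{1+\log_m L}$ if $1/m<L<1$, and is of order $T$ if $L\ge1$. The upper bounds depend on neither the dimension nor the size of the sample. We also exhibit, for every $L\le 1$, an open set of samples with one transition per action on which the asymptotically optimal sequences of actions are exactly the normal sequences of a Bernoulli law. In particular, none of them is periodic.

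## 1. Introduction

Reinforcement learning (RL) deals with agents that must collect rewards from an environment whose model they do not know. In batch mode RL, the agent only receives a finite sample of recorded transitions. When the state space is continuous, this sample leaves most of the environment undetermined, so any guarantee on the return must rely on prior knowledge.

Fonteneau, Murphy, Wehenkel and Ernst [8] take this knowledge to be Lipschitz constants of a deterministic environment. Their min max approach selects the sequence of actions whose worst return over all compatible systems is largest. Fonteneau, Ernst, Boigelot and Louveaux [6] proved that computing this worst return is NP-hard and gave two relaxation schemes. Their program couples any two stages at which the same action is taken, because the unknown system is time-invariant. They show that this coupling can be ignored when there are two stages, and they leave the choice of the sequence to exhaustive search.

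This paper concerns what that search finds when the horizon is long and the coupling matters. The worst system is chosen with full knowledge of the sequence. A planner could withhold this knowledge by randomizing, but the guarantee would then hold only in expectation. We call the difference between the two optimal guarantees the *price of determinism*. A time-invariant system can adapt to a sequence only through its state, so a sufficiently irregular sequence might be as hard to exploit as a random one. We determine to what extent this is true, and we show that the min max criterion can force optimal sequences to have all the block statistics of random ones.

The results are arranged as follows:

- Section 2 discusses earlier work, and Section 3 states the problem.
- Section 4 treats contractive dynamics:
  - a single sequence can imitate any randomized plan on all contractive systems at once (Theorem 4.1);
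  - a sample with one transition per action shows that the resulting exponent is optimal (Theorem 4.4).
- Section 5 characterizes the asymptotically optimal sequences on an open set of samples (Theorem 5.2).
- Section 6 assembles the bounds for all Lipschitz constants (Theorem 6.1).
- Section 7 lists what remains open.

## 2. Related Work

The relaxation schemes of [6] were extended to any number of stages in [7]. These works and [8] bound the worst return of deterministic sequences. To our knowledge, neither the value of randomization nor the structure of long min max optimal sequences has been studied.

In robust Markov decision processes, deterministic policies suffice when the uncertainty decouples over states and actions [12], and may fail to be optimal otherwise [20]. The benefit of randomizing under ambiguity is studied more generally in [5]. In repeated games, a long deterministic sequence can replace a mixed strategy against an opponent with bounded recall or finitely many states [1, 15]. Likewise, normal sequences are those against which no finite automaton gambles successfully [17]. These results are the closest in spirit to ours. Here the opponent has a continuum of states and is limited by a Lipschitz constant.

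For one known contractive system, long-horizon planning amounts to maximizing the average of a Lipschitz function over a shift space. The optimum is then generically periodic [4] (see [11] for extensions), and periods up to $n$ always approach it faster than any power of $1/n$ [2]. Our examples show that the min max criterion behaves differently.

The density of periodic measures among invariant measures is classical [18], and Lemma 4.3 is a quantitative form of it. For the uniform measure, that lemma follows from the de Bruijn-like words of Nellore and Ward [16]. Our proof for arbitrary measures combines three familiar tools: quantization with equal weights (see [3]), cycle joining [9], and shadowing.

## 3. Problem Formalization

Section 3.1 recalls the setting of [6, 8], and Section 3.2 defines the quantity that we study.

### 3.1. Min Max Generalization

The state space $\mathcal X\subset\mathbb R^d$ is compact and convex, the norm is Euclidean, and $\mathcal U=\{0,\dots,m-1\}$ with $m\ge2$. An *instance* consists of $\mathcal X$, an initial state $x_0$, constants $L=L_f>0$ and $L_\rho>0$, and, for each action $a$, a nonempty finite set of transitions $(x^{(a),k},r^{(a),k},y^{(a),k})$.

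Dynamics $f:\mathcal X\times\mathcal U\to\mathcal X$ are *compatible* if each $f(\cdot,a)$ is $L$-Lipschitz and sends every $x^{(a),k}$ to $y^{(a),k}$. Compatible reward functions are defined likewise with $L_\rho$ and $r^{(a),k}$. We assume that both exist. The function
$$\rho(x,a)=\max_k\ \big(r^{(a),k}-L_\rho\|x-x^{(a),k}\|\big)$$
is the pointwise smallest compatible reward function, so we use it in all worst cases.

**Definition 3.1 (Worst return).** For $u\in\mathcal U^T$, let $J_f(u)=\sum_{t=0}^{T-1}\rho(x_t,u_t)$, where $x_{t+1}=f(x_t,u_t)$, and let
$$B_T(u)=\min_{f\text{ compatible}}J_f(u).$$
For an infinite sequence $u$, $B_T(u)$ refers to its first $T$ actions.

The next lemma restates the finite-dimensional formulation of [6, 8].

**Lemma 3.2.** *States $x_0,x_1,\dots,x_{T-1}\in\mathcal X$ form the trajectory of $u$ under some compatible $f$ if and only if, for all $t,s\le T-2$ and all $k$,*
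$$\|x_{t+1}-y^{(u_t),k}\|\le L\|x_t-x^{(u_t),k}\|,\tag{3.1}$$
$$\|x_{t+1}-x_{s+1}\|\le L\|x_t-x_s\|\qquad\text{if }u_t=u_s.\tag{3.2}$$

*Proof.* Necessity is clear. Conversely, for each action, the sample and the trajectory define an $L$-Lipschitz map on a finite set. By Kirszbraun's theorem [13], it extends to an $L$-Lipschitz map $\mathbb R^d\to\mathbb R^d$. Compose this extension with the projection onto $\mathcal X$. ∎

### 3.2. The Price of Determinism

**Definition 3.3 (Price of determinism).** With $\mu$ ranging over the probability laws on $\mathcal U^T$, let
$$V_T=\max_{u\in\mathcal U^T}B_T(u),\qquad W_T=\max_\mu\ \min_{f\text{ compatible}}\mathbb E_\mu J_f,\qquad G_T=W_T-V_T .$$

The unit of reward is
$$\Delta=L_\rho\operatorname{diam}\mathcal X+\max_{a,k}r^{(a),k}-\min_{a,k}r^{(a),k}.$$
The values of $\rho$ lie in an interval of length $\Delta$, so $0\le G_T\le T\Delta$.

**Definition 3.4 (Worst-case price).** $\Gamma_T(m,L)$ is the supremum of $G_T/\Delta$ over all instances with $m$ actions, constant $L$ and $\Delta>0$, in any dimension.

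## 4. The Contractive Case

Throughout this section, $L<1$. We bound $G_T$ from above in Section 4.1 and from below in Section 4.2. Section 4.3 discusses the dimension.

### 4.1. A Derandomization Scheme

Let $k=\lceil\log_mT\rceil$ and $S_T=\sum_{j=0}^k(mL)^j$. Note that $TL^k\le(mL)^k$.

**Theorem 4.1.** *For every law $\mu$ on $\mathcal U^T$, there is a sequence $u\in\mathcal U^T$, depending only on $\mu$ and $L$, such that for every instance with constant $L$ and every compatible $f$,*
$$|J_f(u)-\mathbb E_\mu J_f|\le\frac{7m}{L(1-L)}\,\Delta S_T .$$
*In particular, $G_T$ satisfies the same bound.*

Drawing $u$ from $\mu$ would not suffice, since $\mu$ may be a mixture of two constant sequences. We instead match the statistics of the recent past.

A *history* is an element $\omega=(\omega_0,\omega_1,\dots)$ of $\Omega=\mathcal U^{\mathbb N}$, with the most recent action first. Let $\delta(\omega,\omega')=L^j$, where $j$ is the first index at which the histories differ. A *cylinder of depth $j$* fixes the first $j$ letters and has diameter $L^j$. The shift $\sigma$ deletes $\omega_0$ and is $(1/L)$-Lipschitz. We write $\mathsf D$ for the optimal transport distance with cost $\delta$ between measures of equal mass.

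For $u\in\mathcal U^T$, let $\omega^t=(u_t,u_{t-1},\dots)$, with indices modulo $T$. Let $\nu_u$ be the sum of unit masses at $\omega^0,\dots,\omega^{T-1}$. This measure is $\sigma$-invariant.

**Lemma 4.2.** *For every compatible $f$, there is a $(\Delta/L)$-Lipschitz function $\phi$ on $\Omega$ such that $|J_f(u)-\int\phi\,d\nu_u|\le\Delta/(1-L)$ for all $u$.*

*Proof.* Write $f_a=f(\cdot,a)$ and $D=\operatorname{diam}\mathcal X$. The limit
$$X(\omega)=\lim_n f_{\omega_0}\circ\dots\circ f_{\omega_n}(x_0)$$
exists, and $X$ is $D$-Lipschitz. Put $\phi(\omega)=\rho(X(\sigma\omega),\omega_0)$.

If $\omega_0=\omega'_0$, then $|\phi(\omega)-\phi(\omega')|\le L_\rho D\,\delta(\omega,\omega')/L$. Otherwise $\delta(\omega,\omega')=1$ and the difference is at most $\Delta$. Finally, $x_t$ and $X(\sigma\omega^t)$ both lie in the image of $f_{u_{t-1}}\circ\dots\circ f_{u_0}$. Hence $|\rho(x_t,u_t)-\phi(\omega^t)|\le\Delta L^t$, and we sum over $t$. ∎

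**Lemma 4.3.** *For every $\sigma$-invariant measure $\nu$ of mass $T$, there is $u\in\mathcal U^T$ with $\mathsf D(\nu_u,\nu)\le5mS_T/(1-L)$.*

*Proof.* There are four steps.

*Quantization.* In each cylinder of depth $k$, remove from $\nu$ as many submeasures of mass one as possible. Repeat with what remains at depths $j=k-1,\dots,0$. At depth $j<k$, each cylinder holds remaining mass less than $m$, so it yields at most $m-1$ pieces. Nothing remains at the end, since $T$ is an integer.

Move each piece to a point of the cylinder from which it was removed. We obtain a sum $\nu'$ of unit masses at points $z_1,\dots,z_T$, with
$$\mathsf D(\nu',\nu)\le TL^k+(m-1)\sum_{j<k}(mL)^j\le mS_T .$$

*Matching.* Since $\sigma\nu=\nu$, we have $\mathsf D(\sigma\nu',\nu')\le(1+1/L)mS_T$. Optimal transport between two sums of $T$ unit masses is attained by a permutation. Hence some permutation $\pi$ satisfies
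$$\operatorname{cost}(\pi):=\sum_i\delta(\sigma z_i,z_{\pi(i)})\le2mS_T/L .$$

*Joining.* If $i$ and $i'$ lie in different cycles of $\pi$, replacing $\pi$ by $(i\ i')\circ\pi$ merges these cycles. It raises the cost by at most $2\delta(z_i,z_{i'})$. For $j=k,\dots,0$, do this as long as two different cycles have points in a common cylinder of depth $j$.

At most $m^j$ cycles survive round $j$. Thus round $k$ uses at most $T$ merges, and round $j<k$ uses at most $m^{j+1}$. The total increase is at most $2mS_T$. We end with a single cycle $\pi$ of cost at most $4mS_T/L$.

*Shadowing.* Renumber the points by $t\in\mathbb Z/T\mathbb Z$ so that $\pi(t)=t-1$, and let $u_t$ be the first letter of $z_t$. The histories $\omega^t$ of $u$ satisfy
$$\delta(\omega^t,z_t)=L\,\delta(\omega^{t-1},\sigma z_t)\le L\,\delta(\omega^{t-1},z_{t-1})+L\,\delta(z_{t-1},\sigma z_t).$$
Summing around the cycle gives
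$$\mathsf D(\nu_u,\nu')\le\sum_t\delta(\omega^t,z_t)\le\frac{L\operatorname{cost}(\pi)}{1-L}\le\frac{4mS_T}{1-L}.$$
The triangle inequality completes the proof. ∎

*Proof of Theorem 4.1.* Apply Lemma 4.3 to $\nu=\sum_{u'}\mu(u')\nu_{u'}$. By Lemma 4.2,
$$|J_f(u)-\mathbb E_\mu J_f|\le\frac{2\Delta}{1-L}+\frac\Delta L\cdot\frac{5mS_T}{1-L},$$
which is at most the stated bound. To bound $G_T$, take $\mu$ optimal. ∎

### 4.2. A Matching Instance

Put $\theta=\sqrt L$, and let $q$ be the least integer with $\theta^q\le1/(2m)$. We work in $\mathbb C^q\oplus\mathbb R^{m-1}$, of real dimension $d=2q+m-1$. Let $e=q^{-1/2}(1,\dots,1)\in\mathbb C^q$. Let $v_0,\dots,v_{m-1}\in\mathbb R^{m-1}$ be the unit vertices of a centered regular simplex, so that
$$\langle v_a,v_b\rangle=\tfrac m{m-1}\big(\mathbf 1_{a=b}-\tfrac1m\big).$$
Take for $\mathcal X$ the unit ball, $x_0=-e$, $L_\rho=1$, and the single transition $(v_a,\sqrt2,e)$ for each action $a$. Then $\rho(x,a)=\sqrt2-\|x-v_a\|$ and $\Delta=2$.

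In this subsection, $c,c_0,c_1,c_2$ are positive constants depending only on $m$ and $L$.

**Theorem 4.4.** *On this instance, $W_T=0$ and $G_T\ge c\max\{1,T^{1+\log_mL}\}$ for all $T\ge2$. If $L=1/m$, then also $G_T\ge c\sqrt{\ln T}$ for infinitely many $T$.*

The unfavorable system will store the last $n$ actions in $\mathbb C^q$ and use them to predict the next one. The storage must stay on the unit sphere, where it does not raise the reward. It must also leave room in (3.2) for the prediction. Giving up a fixed fraction of $L$ at each stage would change the exponent, so the room is distributed unevenly over the stored actions.

For $w\in\mathcal U^n$, write $a*w=(a,w_0,\dots,w_{n-2})$. For $0\le j<n$, let
$$M_j=\max\{\theta^{n+j},\,L^j/\sqrt n\}.$$

**Lemma 4.5.** *There is $c_1>0$ such that, for every $n\ge1$, some map $Y$ from $\mathcal U^n$ to the unit sphere of $\mathbb C^q$ has the following properties. First, $Y(0,\dots,0)=e$. Second, if $w$ and $w'$ first differ at index $j$, then $\|Y(w)-Y(w')\|\le L^{j+1}/4$ and, for every action $a$,*
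$$\|Y(a*w)-Y(a*w')\|^2\le L^2\|Y(w)-Y(w')\|^2-c_1^2M_j^2 .$$

The proof is in Appendix A.

Fix $u\in\mathcal U^T$ and put $N=T-1$. Let $(\tilde u_t)_{t\in\mathbb Z}$ be the $N$-periodic extension of $u_1,\dots,u_N$. For $w\in\mathcal U^i$, let $P(w)$ be the fraction of $t\in\{1,\dots,N\}$ with $(\tilde u_{t-1},\dots,\tilde u_{t-i})=w$. By periodicity, $P(aw)$ is the fraction of $t$ for which, in addition, $u_t=a$.

Let $\hat u_i(w)$ be an action $a$ maximizing $P(aw)$. This prediction from the last $i$ actions is right with frequency $1/m+\beta_i$, where
$$\beta_i=\sum_{w\in\mathcal U^i}\max_a\big(P(aw)-P(w)/m\big)\ge0 .$$

**Lemma 4.6.** *Let $\tau_j=\sum_{w\in\mathcal U^j}|P(w)-m^{-j}|$. Then $\sum_{i<j}\beta_i\ge\tau_j/(2m)$.*

*Proof.* For each $w$, the $m$ numbers $P(aw)-P(w)/m$ sum to zero. Their absolute values therefore sum to at most $2m$ times their maximum. Hence $\tau_{i+1}\le\tau_i+2m\beta_i$, and $\tau_0=0$. ∎

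**Lemma 4.7.** *Let $c_0=\min\{c_1/3,L/8\}$. Let $\zeta_0,\dots,\zeta_{n-1}\ge0$ have sum $Z$ and satisfy*
$$L^jZ+\sum_{i>j}\zeta_i\le c_0M_j\qquad(0\le j<n).\tag{4.1}$$
*Then $B_T(u)\le-\frac N{\sqrt2}\big(\sum_i\zeta_i\beta_i-Z^2\big)$.*

*Proof.* For $w\in\mathcal U^n$, define
$$z(w)=-\sum_i\zeta_i\,v_{\hat u_i(w_0,\dots,w_{i-1})},\qquad R(w)=\sqrt{1-\|z(w)\|^2},$$
and let $x(w)=R(w)Y(w)+z(w)$. Taking $j=0$ in (4.1) gives $\|z(w)\|\le Z\le L/8$. So $x(w)$ is a unit vector within $2Z+L/4\le L/2$ of $e$. For $1\le t\le N$, put $x_t=x(\tilde u_{t-1},\dots,\tilde u_{t-n})$.

*Feasibility.* Any states $x_1,\dots,x_N$ within $L/2$ of $e$ satisfy (3.1), since $\|x_t-v_a\|\ge\sqrt2-1/2$ for all $t\ge0$. They satisfy (3.2) for $t=0<s$, since $\|x_0-x_s\|\ge3/2$.

For the remaining constraints, let $w,w'$ first differ at index $j$. With primes denoting values at $w'$,
$$\|x-x'\|^2=RR'\|Y-Y'\|^2+(R-R')^2+\|z-z'\|^2 .$$
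Since $|R-R'|\le\|z-z'\|$, this gives
$$(1-Z^2)\|Y-Y'\|^2\le\|x-x'\|^2\le\|Y-Y'\|^2+2\|z-z'\|^2.\tag{4.2}$$
The predictions of order $i\le j$ agree on $a*w$ and $a*w'$, so $\|z(a*w)-z(a*w')\|\le2c_0M_j$. The left inequality in (4.2) gives
$$\|Y-Y'\|^2\le\|x-x'\|^2+Z^2L^{2j}\le\|x-x'\|^2+c_0^2M_j^2.$$
Applying the right inequality to $a*w$ and $a*w'$, and then Lemma 4.5, we get
$$\|x(a*w)-x(a*w')\|^2\le L^2\|x-x'\|^2+(9c_0^2-c_1^2)M_j^2\le L^2\|x-x'\|^2 .$$
This proves (3.2).

*Return.* The reward at stage $0$ is zero. For $t\ge1$, it equals $\sqrt2(1-\sqrt{1+\xi_t})$, where $\xi_t=-\langle x_t,v_{u_t}\rangle\in[-Z,Z]$. Since $\sqrt{1+\xi}\ge1+\xi/2-\xi^2/2$ on $[-1,1]$, this reward is at most $(Z^2-\xi_t)/\sqrt2$. Finally,
$$\sum_{t=1}^N\xi_t=\frac m{m-1}N\sum_i\zeta_i\beta_i\ge N\sum_i\zeta_i\beta_i.\qquad∎$$

*Proof of Theorem 4.4.* The compatible dynamics $f\equiv e$ give return zero to every sequence, so $W_T\le0$. Under independent uniform actions, $u_t$ is independent of $x_t$, and
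$$\frac1m\sum_a\|x-v_a\|\le\sqrt{\|x\|^2+1}\le\sqrt2 .$$
Hence $W_T=0$. It remains to bound $B_T(u)$ from above for every $u$.

*The constant bound.* Put $\zeta=L/8$, $x_1=\sqrt{1-\zeta^2}\,e-\zeta v_{u_1}$, and $x_t=e$ for $t\ge2$. These states lie within $L/2$ of $e$, and (3.2) is trivial for $t,s\ge1$. The trajectory is therefore feasible. Its return is $\sqrt2-\sqrt{2+2\zeta}<0$.

*The polynomial bound.* Let $n$ be the least integer with $m^n\ge2N$. At least half of the words of length $n$ have $P(w)=0$. So $\tau_n\ge1$ and $\sum_{i<n}\beta_i\ge1/(2m)$.

Take $\zeta_i=c_2L^n$ for all $i$. Using $l\theta^l\le1/(1-\theta)$ for integers $l\ge0$, we find
$$L^jZ+\sum_{i>j}\zeta_i\le\frac{2c_2\theta^{n+j}}{1-\theta},\qquad Z^2\le\frac{c_2^2L^n}{(1-\theta)^2}.$$
For small $c_2$, Lemma 4.7 applies and gives $B_T(u)\le-c_2NL^n/(4\sqrt2\,m)$. Since $m^n<2mN$, we have $L^n\ge(2mN)^{\log_mL}$, which gives the claim.

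*The case $L=1/m$.* Take $n$ large and $N=\lfloor m^n/(m+1)\rfloor$. Let $I$ be the set of integers in $[3n/4,n]$. Since $m^{n-j}\equiv\pm1\pmod{m+1}$, the number $N/m^j$ is at distance at least $1/(2m)$ from the integers for every $j\in I$. As $NP(w)$ is an integer, $\tau_j\ge m^j/(2mN)$.

Take
$$\zeta_i=\gamma\sum_{j\in I,\ j>i}L^j,\qquad\gamma=\frac{c_0(1-L)^2}{2\sqrt n}.$$
Then $\zeta_i\le\gamma L^i/(1-L)$, which implies (4.1). By Lemma 4.6,
$$N\sum_i\zeta_i\beta_i=\gamma N\sum_{j\in I}L^j\sum_{i<j}\beta_i\ge\frac{\gamma n}{16m^2}.$$
Also $Z\le n^2m^{-3n/4}$, so $NZ^2\to0$. Lemma 4.7 now bounds $B_T(u)$ by a negative constant times $\sqrt n$, and $n$ is of order $\ln T$. ∎

### 4.3. The Role of the Dimension

For fixed $m$, the dimension of our instance is of order $1/\ln(1/L)$ as $L\to1$. This order is necessary: by the next proposition, an instance that attains the exponent $1+\log_mL$ must have $d+3\ge\ln m/\ln(1/L)$.

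**Proposition 4.8.** *Every instance of dimension $d$ with $L<1$ satisfies $G_T=O(T^{1-1/(d+3)})$.*

*Proof.* Let $\varepsilon=T^{-1/(d+3)}$. Cut the horizon into blocks of $\lceil1/\varepsilon\rceil$ stages, the last possibly shorter. Let $J'_f(u)$ be the return when the state is reset to $x_0$ at the start of each block. A reset changes the return of its block by at most $\Delta/(1-L)$, so $|J'_f-J_f|=O(\varepsilon T)$.

A bounded, uniformly Lipschitz family of maps on a bounded subset of $\mathbb R^d$ has an $\varepsilon$-net of size $\exp O(\varepsilon^{-d})$ in the supremum norm [14]. Take such a net of compatible dynamics. Replacing $f$ by its nearest element changes every return by $O(\varepsilon T)$.

Let $\mu$ be optimal, and draw each block independently from its marginal under $\mu$. Then $J'_f$ has mean $\mathbb E_\mu J'_f$. It is a sum of $O(\varepsilon T)$ independent terms of range $O(1/\varepsilon)$. By Hoeffding's inequality [10] and a union bound, some draw has deviation $O(\sqrt{T\varepsilon^{-d-1}})=O(\varepsilon T)$ for every element of the net. This draw satisfies $B_T(u)\ge W_T-O(\varepsilon T)$. ∎

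## 5. Asymptotically Optimal Sequences of Actions

We now allow any $L>0$ and show that irregular sequences are forced on an open set of instances.

**Definition 5.1 (Optimal and normal sequences).** An infinite sequence $u$ is *asymptotically optimal* if $V_T-B_T(u)=o(T)$. Let $N_T(w)$ count the occurrences of a word $w$, now read chronologically, in $u_0\dots u_{T-1}$. Given a probability vector $p$, the sequence $u$ is *$p$-normal* if $N_T(w)/T\to\prod_ip_{w_i}$ for every word $w$.

Let $d\ge m$, let $\mathcal X$ be the unit ball of $\mathbb R^d$, and let $L_\rho=1$. We consider instances with one transition $(x^{(a)},r^{(a)},y^{(a)})$ per action. Every such sample admits a compatible system. Fix a unit vector $e$ and the unit vertices $v_a$ of a centered regular simplex in $e^\perp$. The *reference instance* is
$$x_0=-e,\qquad x^{(a)}=(v_a-e)/2,\qquad r^{(a)}=0,\qquad y^{(a)}=e .$$

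**Theorem 5.2.** *Fix $L>0$. For every instance whose initial state and transitions are close enough to the reference ones, there are a number $\bar r$ and a probability vector $p$ with positive entries such that $W_T=T\bar r+O(1)$ and the following hold.*

1. *If $L\le1$, then $G_T=o(T)$, and a sequence is asymptotically optimal if and only if it is $p$-normal.*
2. *If $L>1$, then $0<\liminf G_T/T\le\limsup G_T/T\le\Delta\sqrt{(d/2)\ln L}$.*

Thus two transitions in the unit disk can make every eventually periodic sequence lose a linear amount of guaranteed return.

This effect comes from the coupling constraints (3.2). Without them, all sequences have the same worst return on the reference instance. To see this, apply at each stage an orthogonal map that fixes $e$ and sends $v_{u_t}$ to $v_0$.

### 5.1. The One-stage Problem

**Lemma 5.3.** *Near the reference instance, there are a unit vector $x^*$, a positive probability vector $p$ and a number $\bar r$ such that:*

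1. *$\rho(x^*,a)=\bar r$ for all $a$, and $\sum_ap_a\rho(x,a)\ge\bar r$ for all $x\in\mathcal X$;*
2. *the projections $g_a$ of $\nabla\rho(x^*,a)$ onto $H=(x^*)^\perp$ are nonzero, and $\sum_ap_ag_a=0$ is their only linear relation up to a factor.*

*Moreover, $x^*\to e$ as the instance tends to the reference one.*

*Proof.* Let
$$\psi_a(x)=r^{(a)}-\big(1+\|x^{(a)}\|^2-2\langle x,x^{(a)}\rangle\big)^{1/2}.$$
Since $\|x^{(a)}\|<1$, this function is smooth and convex on $\mathcal X$. It is at most $\rho(\cdot,a)$, with equality on the unit sphere. By the minimax theorem, $\sum_ap_a\psi_a(x)$ has a saddle point $(p,x^*)$, maximal in $p$ and minimal in $x$. Let $\bar r$ be its value.

At the reference instance, Jensen's inequality gives
$$\frac1m\sum_a\psi_a(x)\ge-\big(3/2+\langle x,e\rangle\big)^{1/2},$$
while $\psi_a(e)=-\sqrt{5/2}$ for all $a$. Hence $x^*=e$. There $\nabla\psi_a=(v_a-e)/\sqrt{10}$, so stationarity along the sphere forces $p$ to be uniform.

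Limits of saddle points are saddle points. For nearby instances, $p$ is therefore close to uniform and $x^*$ is close to $e$. As $p$ is positive, all the $\psi_a(x^*)$ equal $\bar r$. The gradient $\sum_ap_a\nabla\psi_a(x^*)$ is close to $-e/\sqrt{10}\ne0$, so $x^*$ lies on the sphere. This proves item 1.

Stationarity along the sphere gives $\sum_ap_ag_a=0$. The $g_a$ are close to $v_a/\sqrt{10}$, so they are nonzero and have rank at least $m-1$. This proves item 2. ∎

At the reference instance, take $x_t=e$ for all $t\ge1$. Then (3.1) holds strictly, and so does (3.2) for $t=0<s$. By continuity, after shrinking the neighborhood, there is $\varepsilon_0>0$ with the following property:

**(F)** Any states $x_1,x_2,\ldots\in\mathcal X$ within $\varepsilon_0$ of $x^*$ satisfy (3.1), and satisfy (3.2) for $t=0<s$.

Applying Lemma 3.2 to each constant sequence, we obtain compatible dynamics that send both $x_0$ and $x^*$ to $x^*$ under every action. Hence $W_T\le T\bar r+\Delta$. Independent actions of law $p$ give $W_T\ge T\bar r$.

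### 5.2. Testing a Sequence

**Definition 5.4 (Test).** A *$(\lambda,K)$-test* for $u$ is a sequence $(c_t,h_t)_{t\ge0}$ in $\mathbb R\times H$ such that $|c_t|\le K$, $\|h_t\|\le K$, $\|h_t-h_s\|\le K|c_t-c_s|$, and
$$|c_{t+1}-c_{s+1}|\le\lambda|c_t-c_s|\qquad\text{whenever }u_t=u_s .$$
It is *autonomous* if the last inequality holds for all $t,s$. An autonomous test is a test for every sequence.

**Lemma 5.5.** *Let $0<\lambda<L$. There is $\kappa>0$, depending only on the instance, $\lambda$ and $K$, such that every $(\lambda,K)$-test for $u$ gives*
$$B_T(u)\le T\bar r+\Delta-\frac\kappa T\Big(\sum_{t=1}^{T-1}\langle g_{u_t},h_t\rangle\Big)^2 .$$

*Proof.* Choose a unit vector $b\in H$ and $0<\varepsilon<1/K$ such that
$$\lambda':=\lambda\,\frac{1+\varepsilon K}{1-\varepsilon K}<L.$$
Let $\xi_t=\pm c_tb+\varepsilon h_t$ and $\Sigma=\sum_{t=1}^{T-1}\langle g_{u_t},\xi_t\rangle$. Choose the common sign so that $|\Sigma|\ge\varepsilon\,|\sum_{t=1}^{T-1}\langle g_{u_t},h_t\rangle|$. When $u_t=u_s$, we have $\|\xi_{t+1}-\xi_{s+1}\|\le\lambda'\|\xi_t-\xi_s\|$.

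The map $\Phi(\xi)=\sqrt{1-\|\xi\|^2}\,x^*+\xi$ does not decrease distances, and it is $(L/\lambda')$-Lipschitz near $0\in H$. Together with (F), this shows that the states $x_t=\Phi(\eta\xi_t)$, $t\ge1$, are feasible for $|\eta|\le\eta_0$. Here $\eta_0>0$ depends only on the instance, $\lambda$ and $K$.

By Taylor's formula, their return is at most $T\bar r+\Delta+\eta\Sigma+C\eta^2T$. Since $\Sigma/T$ is uniformly bounded, we may enlarge $C$ so that $\eta=-\Sigma/(2CT)$ is always admissible. This proves the lemma with $\kappa=\varepsilon^2/(4C)$. ∎

### 5.3. Proof of Theorem 5.2

*A guarantee for normal sequences.* Let $\Lambda=\max\{1,L\}$, and fix $k\ge1$ and a compatible $f$. The return $J_f(x,w)$ of a word $w\in\mathcal U^k$ started at $x$ is $k\Lambda^k$-Lipschitz in $x$. It is therefore determined up to an error of $1$ by its values on a net of $M\le(3k\Lambda^k)^d$ states.

Draw the letters of $w$ independently from $p$. For fixed $x$, each reward has conditional mean at least $\bar r$ and range at most $\Delta$. Hoeffding's lemma [10] gives
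$$\mathbb E\exp\big(s(k\bar r-J_f(x,w))\big)\le\exp(ks^2\Delta^2/8)\qquad(s>0).$$
Summing over the net, applying Jensen's inequality and optimizing $s$, we obtain
$$\mathbb E\min_xJ_f(x,w)\ge k\bar r-1-\Delta\sqrt{(k/2)\ln M}.$$

Now sum the rewards of $u$ over all windows of $k$ consecutive stages. This gives
$$kJ_f(u_0,\dots,u_{T-1})\ge\sum_{w\in\mathcal U^k}N_T(w)\min_xJ_f(x,w)-O(k^2),$$
uniformly in $f$. The minima are also bounded uniformly in $f$. If $u$ is $p$-normal, letting $T\to\infty$ and then $k\to\infty$ yields
$$\liminf_T B_T(u)/T\ge\bar r-\Delta\sqrt{(d/2)\ln\Lambda}.$$

Normal sequences exist by the law of large numbers, so the upper bound in item 2 follows. For $L\le1$, we conclude that $V_T/T\to\bar r$ and that every $p$-normal sequence is asymptotically optimal.

*Optimal sequences are normal.* Let $L\le1$, and let $u$ be asymptotically optimal, so that $B_T(u)/T\to\bar r$. Put $\lambda=\min\{L/2,1/(2m)\}$, $c_0=0$, and $c_{t+1}=u_t+\lambda c_t$. Set $u_t=0$ for $t<0$. If the $n$ actions preceding $t$ differ from those preceding $s$, then $|c_t-c_s|\ge\lambda^n/2$.

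Fix $w\in\mathcal U^n$, possibly empty, and $h\in H$. Let $h_t=h$ if $w$ immediately precedes stage $t$, and $h_t=0$ otherwise. This is a $(\lambda,K)$-test for some $K$. Since $h$ is arbitrary, Lemma 5.5 gives
$$\sum_aN_T(wa)\,g_a=o(T).$$

By Lemma 5.3, the linear map $(n_a)\mapsto\sum_an_ag_a$ vanishes at $p$ and is injective on vectors of sum zero. Hence
$$N_T(wa)=p_a\sum_bN_T(wb)+o(T)=p_aN_T(w)+o(T).$$
Induction on the length of $w$ shows that $u$ is $p$-normal.

*A linear loss for $L>1$.* The state can now carry information about future actions. Choose $n=2^r$ with $(2m)^{1/n}<L$. Given any infinite sequence $u$, put
$$c_i=\sum_{j\ge0}(2m)^{-j}u_{(i+j)n},\qquad h_i=g_{u_{in}} .$$
Then $c_i\in[u_{in},u_{in}+1/2]$ and $c_{i+1}=2m(c_i-u_{in})\in[0,m]$. If $u_{in}=u_{i'n}$, the distance between $c_i$ and $c_{i'}$ is multiplied by $2m$ in one step. Otherwise it is at least $1/2$ and becomes at most $m$. So $(c_i,h_i)$ is an autonomous $(2m,K)$-test, with $K$ independent of $u$.

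We slow this test down by the square-root construction of interval dynamics [19]. From an autonomous $(\lambda,K)$-test with $\lambda>1$, define
$$(c'_{2i},h'_{2i})=(c_i,h_i),\qquad(c'_{2i+1},h'_{2i+1})=(A+\sqrt\lambda\,c_i,\,0).$$
For two indices of equal parity, one step multiplies the distance by at most $\sqrt\lambda$. For opposite parities, the distances before and after the step both lie within $(1+\sqrt\lambda)K$ of $A$. For large $A$, we thus get an autonomous $(\sqrt\lambda,K')$-test, where $K'$ depends only on $\lambda$ and $K$.

After $r$ repetitions, we have a test with $\lambda=(2m)^{1/n}<L$, in which $h_t=g_{u_t}$ when $n$ divides $t$ and $h_t=0$ otherwise. The sum in Lemma 5.5 is then at least $\lfloor(T-1)/n\rfloor\min_a\|g_a\|^2$. All constants are independent of $u$, so $\limsup V_T/T<\bar r$. ∎

## 6. The Price of Determinism: Summary

**Theorem 6.1.** *Fix $m\ge2$ and $L>0$. As $T\to\infty$,*
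$$\Gamma_T(m,L)=\begin{cases}\Theta(1)&\text{if }L<1/m,\\ \Theta\big(T^{1+\log_mL}\big)&\text{if }1/m<L<1,\\ \Theta(T)&\text{if }L\ge1.\end{cases}$$
*For $L=1/m$, $\Gamma_T=O(\ln T)$, and $\Gamma_T$ exceeds a positive constant times $\sqrt{\ln T}$ for infinitely many $T$.*

*Proof.* For $L<1$, combine Theorems 4.1 and 4.4. For $L>1$, combine Theorem 5.2 with $\Gamma_T\le T$.

For $L=1$, take $\mathcal X=[-1,11]$, $x_0=11$, $L_\rho=1$, and $s_a=(-1)^a$. For action $a$, sample the states $-1,1,3,5,10$, with rewards equal to these states and respective successors $-1,1,-s_a,s_a,4$.

Every compatible $f(\cdot,a)$ is the identity on $[-1,1]$ and sends $4+z$ to $s_az$ for $|z|\le1$. The possible values of $x_1$ are exactly the points $4+z$ with $|z|\le1$. The return is therefore
$$13+z+(T-2)\,s_{u_1}z,$$
which gives $V_T=16-T$ for $T\ge3$. Fixing $u_0$ and drawing $u_1$ uniformly from $\{0,1\}$ gives $W_T\ge12$. Hence $G_T\ge T-4$. ∎

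## 7. Conclusions

We have compared the min max guarantee of a single sequence of actions with that of a randomized plan. For contractive dynamics, time-invariance lets one sequence recover the randomized guarantee up to a sublinear loss, and we have found the exact worst-case exponent of this loss. On an open set of samples, asymptotic optimality requires normality as long as $L\le1$, and no sequence attains the randomized value per stage once $L>1$.

Two questions remain open. At $L=1/m$, our bounds leave a gap between $\sqrt{\ln T}$ and $\ln T$. When the dimension is fixed and $L$ is close to one, Proposition 4.8 shows that the exponent is smaller than $1+\log_mL$, but we do not know its value.

## Appendix A. Proof of Lemma 4.5

Let $K=3/(L(1-\theta))$. Choose $\eta>0$ such that $mK\eta\le L/4$ and $(mK\eta)^3\le6\eta$. Put $\alpha_n=0$ and, for $0\le j<n$,
$$b_j=\eta\big(\theta^{3j}+\theta^{n+j}+L^j/n\big),\qquad\alpha_j=(\alpha_{j+1}+b_j)/L .$$
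Then $\alpha_j=\eta L^{j-1}\sum_{l=j}^{n-1}(\theta^l+\theta^{n-l}+1/n)$, so
$$\eta L^j\le\alpha_j\le K\eta L^j\qquad(0\le j<n).$$
We also have $\alpha_{j+1}\le\theta\alpha_j$ and $b_{j+1}\le\theta b_j$ wherever these terms are defined.

For $i\in\mathbb Z/q\mathbb Z$, define
$$\varphi_i(w)=\sum_{0\le l<n,\ l\equiv i}\alpha_lw_l,\qquad Y(w)=q^{-1/2}\big(\exp(\mathrm i\,\varphi_i(w))\big)_i .$$
Clearly $\|Y(w)\|=1$ and $Y(0,\dots,0)=e$.

Fix $w\ne w'$ and a residue class $i$. Since $\alpha_n=0$,
$$A:=\varphi_i(w)-\varphi_i(w')=\sum_{l\equiv i}\alpha_l(w_l-w'_l),$$
$$A':=\varphi_{i+1}(a*w)-\varphi_{i+1}(a*w')=\sum_{l\equiv i}\alpha_{l+1}(w_l-w'_l).$$
If $w$ and $w'$ agree on this class, then $A=A'=0$. Otherwise, let $h$ be their first disagreement in the class. By symmetry, assume $w_h>w'_h$.

For any nonnegative sequence with $\gamma_{l+1}\le\theta\gamma_l$, the choice of $q$ gives
$$(m-1)\sum_{l\equiv i,\ l>h}\gamma_l\le\frac{m-1}{2m-1}\gamma_h\le\frac{\gamma_h}2 .$$
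Consequently $\sum_{l\equiv i}\gamma_l(w_l-w'_l)\in[\gamma_h/2,\,m\gamma_h]$. Applying this to $(\alpha_l)$, $(\alpha_{l+1})$ and $(b_l)$ yields
$$\eta L^h/2\le A\le mK\eta L^h\le L^{h+1}/4,\qquad A'\ge0,\qquad LA-A'\ge b_h/2 .$$
If $j$ is the first disagreement overall, then $h\ge j$ in every class. This proves $\|Y(w)-Y(w')\|\le L^{j+1}/4$.

For $s\ge0$, the chord length $\chi(s)=|\exp(\mathrm is)-1|$ satisfies $s-s^3/24\le\chi(s)\le s$. Hence $\chi(A)\ge\eta L^h/4$, and
$$L\chi(A)-\chi(A')\ge\frac{b_h}2-\frac{(mK\eta)^3L^{3h}}{24}\ge\frac{b_h}4 .$$
Since $b_hL^h\ge\eta M_h^2$, it follows that
$$L^2\chi(A)^2-\chi(A')^2\ge\frac{b_h}4\,L\chi(A)\ge\frac{\eta^2L}{16}M_h^2 .$$

Sum over the classes and divide by $q$. Every class contributes a nonnegative amount, and the class of $j$ has $h=j$. This proves the lemma with $c_1=\eta\theta/(4\sqrt q)$. ∎
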